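# The best weight function for regression estimators of the Parzen tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parzen tail index can be estimated by a weighted regression of the log density-quantile function on $\log u$ and $p$ cosine terms over a fixed percentile window. We determine what the weight function can gain or lose when $p$ is large. The efficiency of any fixed weight relative to ordinary least squares tends to the ratio of its geometric and arithmetic means under a harmonic measure, whatever the distribution in the model. Hence every nonconstant weight is eventually worse than no weight. Nevertheless, for every large $p$ an essentially unique positive weight attains the Cramér–Rao bound of the window. Its relative gain is of order $p^{-4}$, with an explicit constant. We also prove asymptotic normality for growing $p$ and find the exact threshold for consistency.

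## 1. Introduction and main results

The tail of a distribution can be described by the behaviour of its density-quantile function at an endpoint. Let $X_1,\dots,X_n$ be independent observations with distribution function $F$, density $f$ and quantile function $Q$. Put $g(u)=f(Q(u))$ and $q=Q'=1/g$. Following Parzen (1979, 2004), the left tail index is the exponent $\nu$ of regular variation of $g$ at zero. The right tail is treated by reflection.

Holan and McElroy (2010) modelled the logarithm of the slowly varying factor by a cosine polynomial of unknown degree. We fix a window $[a,b]$ with $0<a<b<1/2$ and use their model:

$(Q)$ On an open interval containing $[a,b]$, $Q$ is differentiable and, for some $\nu>0$,
$$\log g(u)=\nu\log u+\theta_0+2\sum_{k=1}^{p_0}\theta_k\cos(2\pi ku).$$

Let $\mathcal T_p$ be the span of $\cos(2\pi ku)$, $0\le k\le p$, and let $\mathcal H_p$ be the span of $\mathcal T_p$ and $\log u$. Given $p\ge p_0$ and an estimator $\widehat q$ of $q$, AL-Najafi and Viharos (2020a) minimize
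$$\sum_{j=\lceil na\rceil}^{\lfloor nb\rfloor}R(u_j)\big(-\log\widehat q(u_j)-y(u_j)\big)^2,\qquad u_j=j/n,$$
over $y\in\mathcal H_p$. Their weighted least squares (WLS) estimator $\widehat\nu$ is the coefficient of $\log u$ in the minimizer. The weight function satisfies:

$(R)$ $R$ is nonnegative and Riemann integrable on $[a,b]$, and $\int_a^bR>0$.

The choice $R\equiv1$ is the ordinary least squares (OLS) estimator of Holan and McElroy.

AL-Najafi and Viharos compared four weights numerically for $p=1$ and found small gains in some cases and losses in others. This raises the question of which weight is best and how much it can achieve. Since $p_0$ is unknown, $p$ has to be chosen generously, and we answer the question for all large $p$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[a,b]$, and let
$$\mathcal G_p=\{G\in L^2[a,b]:\ G\perp\mathcal T_p,\ \langle G,\log u\rangle=1\}.$$
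Exactly one element $G_R$ of $\mathcal G_p$ has the form $Ry$ with $y\in\mathcal H_p$. Put
$$z=g'/g,\qquad A(u)=uz(u)-1,\qquad B(u)=1+(1-u)z(u),$$
and
$$V(G)=\|G\|^2+\int_a^b\!\!\int_a^bG(u)G(v)A(u\wedge v)B(u\vee v)\,du\,dv. \tag{1}$$
The limiting variance of $\widehat\nu$ is $V_p(R):=V(G_R)$; see Theorem 3, and Section 3.2 for the relation to the earlier formula. We also set $V_p^*=\min_{G\in\mathcal G_p}V(G)$.

We parametrize the window by
$$t=\cos\vartheta=\frac{2\cos2\pi u-\cos2\pi a-\cos2\pi b}{\cos2\pi a-\cos2\pi b},\qquad 0\le\vartheta\le\pi,$$
and regard functions of $u$ also as functions of $t$ or $\vartheta$. Let
$$\ell(u)=\frac{du}{d\vartheta}=\frac{\sqrt{(\cos2\pi a-\cos2\pi u)(\cos2\pi u-\cos2\pi b)}}{2\pi\sin2\pi u},$$
$$\rho_0=\frac{\sin\pi b+\sin\pi a}{\sin\pi b-\sin\pi a},\qquad \rho_1=\frac{\cos\pi a+\cos\pi b}{\cos\pi a-\cos\pi b},\qquad\rho=\min(\rho_0,\rho_1).$$
We have $\rho_0\le\rho_1$ if and only if $a+b\le1/2$. Define
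$$(\lambda,\beta,\kappa)=\begin{cases}(1/\rho_0,\ 2,\ \pi/2),&a+b\le1/2,\\ (-1/\rho_1,\ 3,\ 2\pi^{-2}\cos\pi a\cos\pi b),&a+b>1/2,\end{cases}$$
and let $\omega$ be the probability measure
$$d\omega=\frac1\pi\,\frac{1-\lambda^2}{1-2\lambda\cos\vartheta+\lambda^2}\,d\vartheta .$$
In the $t$-plane, $\omega$ is the harmonic measure of the window, seen from $u=0$ in the first case and from $u=1/2$ in the second. Write
$$\mathrm{AM}(R)=\int R\,d\omega,\qquad \mathrm{GM}(R)=\exp\int\log R\,d\omega,$$
and let $\mathrm{Var}_\omega$ denote variance under $\omega$.

Condition $(Q)$ is assumed throughout. The first theorem covers every weight satisfying $(R)$.

**Theorem 1.** *As $p\to\infty$,*
$$V_p(1)\sim\frac{\rho^2-1}{\kappa\,\mathrm{GM}(\ell)}\,p^\beta\rho^{2p},$$
*and for every $R$ satisfying $(R)$,*
$$\frac{V_p(R)}{V_p(1)}\longrightarrow\frac{\mathrm{AM}(R)}{\mathrm{GM}(R)}\in[1,\infty]. \tag{2}$$
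*In particular, if $R$ is not almost everywhere constant, then $V_p(R)>V_p(1)$ for all large $p$.*

A useful weight must therefore depend on $p$. Put $m=\ell^2g''/g$.

**Theorem 2.**

*(i) For every $p\ge p_0$, $V_p^*$ is the Cramér–Rao bound for $\nu$ in the model with $p$ cosine terms and unknown location, when observations outside $[Q(a),Q(b)]$ are censored.*

*(ii) For all large $p$ there is a strictly positive, real analytic weight $R_p^*$ on $[a,b]$ with $V_p(R_p^*)=V_p^*$. Every weight attaining $V_p^*$ is almost everywhere a constant multiple of $R_p^*$.*

*(iii) For every continuous function $\chi$ on $[a,b]$, as $p\to\infty$,*
$$\frac{V_p(1-\chi/p^2)}{V_p^*}=1+\frac{\mathrm{Var}_\omega(\chi-m)}{2p^4}+o(p^{-4}). \tag{3}$$

Taking $\chi=0$ shows that the largest possible relative gain over OLS is $\mathrm{Var}_\omega(m)/(2p^4)+o(p^{-4})$. The explicit weight $1-m/p^2$ achieves it to this order. Both this weight and $R_p^*$ depend on the true parameters.

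Since $m(a)=0$, the constant $\mathrm{Var}_\omega(m)$ vanishes only if $g''\equiv0$. In model $(Q)$ this means $g(u)=cu$, an exponential tail. In that case $A\equiv0$ and OLS attains $V_p^*$ for every $p$.

The restriction to large $p$ in (ii) cannot be dropped.

**Proposition 1.** *Let $g(u)=u^\nu$ with $\nu\ne1$, and let $p=1$. There are windows for which no weight attains $V_1^*$.*

For the last theorem, let $Q_n$ be the empirical quantile function and $K_h=h^{-1}K(\cdot/h)$. We use the kernel estimator $\widehat q=(K_h*Q_n)'$ under the following condition:

$(K)$ $K$ is a symmetric $C^1$ probability density on $\mathbb R$ that vanishes outside $[-1,1]$, and $n^{-1/2+\eta}\le h=h_n\le n^{-1/4-\eta}$ for some $\eta>0$.

**Theorem 3.** *Assume $(K)$, and let $R$ be positive and Lipschitz on $[a,b]$. Let $p=p_n\ge\max(p_0,1)$ satisfy $p_n=n^{o(1)}$. Then, as $n\to\infty$,*
$$\sqrt{n/V_{p_n}(R)}\,(\widehat\nu-\nu)\overset{\mathcal D}{\longrightarrow}N(0,1).$$
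*The estimator is consistent if and only if $p_n^\beta\rho^{2p_n}=o(n)$.*

Bounded sequences $p_n$ are allowed. Thus for fixed large $p$ the WLS estimator with weight $R_p^*$ has the Cramér–Rao bound as its limiting variance.

## 2. Classical results on weighting

The closest earlier results are the fixed-$p$ limit theorems of Holan and McElroy (2010) and AL-Najafi and Viharos (2020a). An analogue for the classical tail index is given in AL-Najafi and Viharos (2020b). Drees (1995) and Segers (2005) optimized mixing measures for Pickands-type estimators, which involve no cosine terms. Theorem 2(i) is the usual duality between linear functions of order statistics and scores; compare Chernoff, Gastwirth and Johns (1967) and Parzen (1979).

For regression with correlated errors, Näther (1985) and Dette, Pepelyshev and Zhigljavsky (2016) reproduce the best linear unbiased estimator with signed weights in one-parameter models. The latter paper uses matrix weights when there are several parameters. Theorem 2(ii) shows that a positive scalar weight suffices for the tail index, although there are $p+1$ nuisance coefficients.

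Hoel and Levine (1964) and Bos, Levenberg and Ortega-Cerdà (2021) optimize designs for polynomial extrapolation. There the weights change the information in the data, whereas here they change only the estimator.

Our main tools are classical limit theorems for orthogonal polynomials, stated in Section 4. For the leading coefficient of a polynomial regression with white noise, they directly give a ratio of means under the arcsine law. The measure $\omega$ and the transition at $a+b=1/2$ come from the regressor $\log u$.

## 3. Comparison of weight functions

### 3.1. Asymptotic variances

Let $a+b\le1/2$ and $R(u)=\sin^{2s}\pi u$. Up to a constant factor, $R=|1-\lambda e^{i\vartheta}|^{2s}$. This function has arithmetic mean $(1-\lambda^2)\,{}_2F_1(1-s,1-s;1;\lambda^2)$ and geometric mean $(1-\lambda^2)^{2s}$. By Euler's transformation, the limit in (2) is ${}_2F_1(s,s;1;\lambda^2)$.

For $s=1$ and $s=-1$ this equals $1/(1-\lambda^2)$ and $1+\lambda^2$. The table gives these limits for the four windows used by AL-Najafi and Viharos (2020a). Each further cosine term eventually multiplies the variance by about $\rho^2$.

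| $[a,b]$ | $\rho^2$ | $R=\sin^2\pi u$ | $R=\sin^{-2}\pi u$ |
|---|---|---|---|
| $[0.2,0.3]$ | 39.86 | 1.026 | 1.025 |
| $[0.1,0.3]$ | 5 | 1.25 | 1.2 |
| $[0.1,0.4]$ | 3.85 | 1.35 | 1.26 |
| $[0.001,0.4]$ | 1.013 | 76.2 | 1.99 |

These are limits for a fixed window. We claim no uniformity as $a\to0$, so the last row should not be applied to small $p$.

### 3.2. The variance formula

Theorem 2 of AL-Najafi and Viharos (2020a) states the variance with the kernel $1+(u\wedge v-uv)z(u)z(v)$ in place of $A(u\wedge v)B(u\vee v)$. The Gaussian limit in their proof is the variable (4) below. Their formula omits the covariance between its two terms, which contributes
$$\int_a^b\Big(\int_a^uG\Big)^2z'(u)\,du\qquad\text{when }\int_a^bG=0.$$
For example, if $g(u)=u$, the normalized spacings are independent and (1) gives $\|G\|^2$, while the earlier formula gives a strictly larger value. Theorem 1 holds for either formula, since its proof uses only compactness of the integral operator. Theorems 2 and 3 require (1).

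## 4. Proofs

**The covariance operator.** Let $W$ be a Brownian bridge. Extend $G$ by zero and put $\psi_G(s)=G(s)-\int_s^1Gz$. Then
$$\int G\,g\,d(qW)=\int G\,dW-\int GzW\,du=\int_0^1\psi_G\,dW. \tag{4}$$
Direct calculation gives
$$\int_0^1\psi_G=-\langle A,G\rangle,\qquad \int_0^1\psi_G^2=\|G\|^2+\iint G(u)G(v)A(u\wedge v)z(u\vee v)\,du\,dv.$$
Since $z-A=B$, the variance $\int\psi_G^2-(\int\psi_G)^2$ of (4) equals $V(G)$.

Write $V(G)=\langle G,(I+\mathsf C)G\rangle$, where $\mathsf C$ is compact and self-adjoint. If $V(G)=0$, then $\psi_G$ is constant, and the constant is zero because $\psi_G=0$ on $(b,1)$. The resulting homogeneous Volterra equation forces $G=0$. By compactness of $\mathsf C$ it follows that $V(G)\asymp\|G\|^2$. Hence $V$ has a unique minimizer $G^*$ on $\mathcal G_p$, characterized by
$$(I+\mathsf C)G^*\in\mathcal H_p. \tag{5}$$
Compactness and the density of $\bigcup_p\mathcal T_p$ also give
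$$\sup\{\|\mathsf CG\|:\ G\perp\mathcal T_p,\ \|G\|=1\}\to0. \tag{6}$$

Finally, with $\mathcal K(u,v)=B(u)A(v)-A(u)B(v)$,
$$(\mathsf CG)(u)=\int_a^u\mathcal K(u,v)G(v)\,dv+\langle B,G\rangle A(u). \tag{7}$$
Here $\mathcal K(u,u)=0$ and $\partial_v\mathcal K(u,u)=A'B-AB'=z'+z^2=g''/g$.

**Orthogonal polynomials.** The space $\mathcal T_p$ consists of the polynomials in $t$ of degree at most $p$. Let $R$ be bounded, measurable and positive almost everywhere. Let $P_k(t)$ be the orthonormal polynomials for $R(u)\,du$, with positive leading coefficients. Put $\Phi(s)=s+\sqrt{s^2-1}$, with the branch for which $|\Phi|>1$ off $[-1,1]$. We use three known results.

$(P_1)$ (Rakhmanov, 1983.) $P_{k+1}/P_k\to\Phi$ locally uniformly off $[-1,1]$.

$(P_2)$ (Máté, Nevai and Totik, 1987.) For bounded measurable $\chi$ and every integer $j$,
$$\int_a^b\chi P_kP_{k+j}R\,du\to\frac1\pi\int_0^\pi\chi\cos j\vartheta\,d\vartheta.$$

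$(P_3)$ (Szegő, 1975, Theorem 12.1.2.) If $\mathrm{GM}(R)>0$, then $P_k/\Phi^k\to1/(\sqrt{2\pi}\,D(1/\Phi))$ locally uniformly off $[-1,1]$. Here $D$ is the Szegő function of $R\ell$. It is analytic and zero-free in the unit disc, positive on $(-1,1)$, and satisfies $D(\lambda)^2=\mathrm{GM}(R\ell)$.

**The regressor $\log u$.** Let $t_0>1$ and $t_1<-1$ be the values of $t$ at $u=0$ and $u=1/2$. Then $\Phi(t_0)=\rho_0$ and $\Phi(t_1)=-\rho_1$. Put $J_0=[t_0,\infty)$ and $J_1=(-\infty,t_1]$.

We have $u(t)=\arccos x(t)/(2\pi)$ with $x$ affine. So $u(t)$ is analytic, with $0<\operatorname{Re}u<1/2$, in $\Omega=\mathbb C\setminus(J_0\cup J_1)$. Hence $A$, $B$ and $\phi(t):=\log u(t)$ are analytic in $\Omega$.

The function $\phi$ has a logarithmic singularity at $t_0$ and grows like $\log\log|t|$ at infinity. Cauchy's formula for $(\phi(t)-\phi(0))/t$ therefore gives
$$\phi(t)=\phi(0)-\int_{J_0\cup J_1}\Big(\frac1{s-t}-\frac1s\Big)\sigma(s)\,ds, \tag{8}$$
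where $\sigma(s)=-\pi^{-1}\operatorname{Im}\phi(s+i0)$. Explicitly,
$$\sigma=\tfrac12\ \text{ on }J_0,\qquad \sigma=\frac1\pi\arctan\frac{\operatorname{arcosh}|x(s)|}{\pi}\ \text{ on }J_1.$$

Define
$$\gamma_k=\int_a^b\phi P_kR\,du,\qquad d_p(R)^2=\sum_{k>p}\gamma_k^2,\qquad e_p=\frac1{d_p(R)}\sum_{k>p}\gamma_kP_k.$$
Thus $d_p(R)$ is the distance from $\phi$ to $\mathcal T_p$ in $L^2(R\,du)$, and
$$G_R=Re_p/d_p(R). \tag{9}$$

By (8), for $k\ge1$ we have $\gamma_k=-\gamma_{k,0}-\gamma_{k,1}$, where
$$\gamma_{k,i}=\int_{J_i}S_k\sigma\,ds,\qquad S_k(s)=\int_a^b\frac{P_kR}{s-t}\,du=\frac1{P_k(s)}\int_a^b\frac{P_k^2R}{s-t}\,du.$$
The last equality holds because $(P_k(s)-P_k(t))/(s-t)$ has degree less than $k$ in $t$. It shows that $\gamma_{k,0}>0$, that $\gamma_{k,1}$ has sign $(-1)^{k+1}$, and that
$$|S_k(s)|\asymp\frac1{|sP_k(s)|}\qquad\text{uniformly in $k$ and }s\in J_0\cup J_1. \tag{10}$$

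**Lemma 1.** *Let $R$ be bounded, measurable and positive almost everywhere.*

*(a) For each $r\in(1,\rho)$ there is a constant $c$ such that $|\gamma_{p+j}|\le cr^{-j}d_p(R)$ for all $p\ge0$ and $j\ge1$.*

*(b) If $\mathrm{GM}(R)>0$, then one of $\gamma_{k,0},\gamma_{k,1}$ is of smaller order than the other, $\gamma_{k+1}/\gamma_k\to\lambda$, and*
$$d_p(R)^2\sim\frac{\kappa\,\mathrm{GM}(\ell)\,\mathrm{GM}(R)}{(\rho^2-1)\,p^\beta\rho^{2p}}. \tag{11}$$

**Proof.** The zeros of $P_k$ lie in $(-1,1)$. So for $s,s'\in J_i$ with $|s|\ge|s'|$,
$$\left|\frac{P_k(s)}{P_k(s')}\right|\ge\Big(\frac{|s|+1}{|s'|+1}\Big)^k.$$
Together with (10), this shows that for every $\delta>0$ the part $|s-t_i|>\delta$ contributes an exponentially small fraction of $\gamma_{k,i}$.

By $(P_2)$ and equicontinuity, $|S_k(s)P_k(s)|\to(s^2-1)^{-1/2}$ uniformly on bounded parts of $J_i$. Hence $(P_1)$ gives
$$\gamma_{k+1,i}/\gamma_{k,i}\to1/\Phi(t_i).$$
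For one of any two consecutive values of $k$, the numbers $\gamma_{k,0}$ and $\gamma_{k,1}$ have the same sign. Consequently $d_p(R)\ge c'(|\gamma_{p+1,0}|+|\gamma_{p+1,1}|)$ for some $c'>0$, and (a) follows.

Now let $\mathrm{GM}(R)>0$. By $(P_3)$, uniformly near $t_i$,
$$|S_k(s)|\sim\sqrt{2\pi}\,D(1/\Phi(s))\,|\Phi(s)|^{-k}(s^2-1)^{-1/2}.$$
Substitute $v=\log(|\Phi(s)|/\rho_i)$, for which $|dv|=(s^2-1)^{-1/2}|ds|$. On $J_0$ we have $\sigma=1/2$. On $J_1$ we have $\sigma\sim2\pi^{-2}(v\cos\pi a\cos\pi b)^{1/2}$ as $v\to0$. Integration against $e^{-kv}$ gives
$$\gamma_{k,0}\sim\sqrt{\frac\pi2}\,\frac{D(1/\rho_0)}{k\rho_0^k},\qquad |\gamma_{k,1}|\sim\frac{\sqrt{2\cos\pi a\cos\pi b}}{\pi}\,\frac{D(-1/\rho_1)}{k^{3/2}\rho_1^k}.$$
The first term dominates if $\rho_0\le\rho_1$, and the second dominates otherwise. Thus $\gamma_{k+1}/\gamma_k\to\lambda$ and $d_p(R)^2\sim\gamma_{p+1}^2/(1-\lambda^2)$, which proves (11). $\square$

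Suppose that, along a sequence of values of $p$ and with suitable signs, $\pm(\gamma_{p+1+j}/d_p(R))_{j\ge0}$ converges in $\ell^2$ to $(x_j)$. Truncating the series for $e_p$ and applying $(P_2)$, we obtain for bounded measurable $\chi$
$$\int_a^b\chi e_p^2R\,du\to\frac1\pi\int_0^\pi\chi\,\Big|\sum_{j\ge0}x_je^{ij\vartheta}\Big|^2d\vartheta. \tag{12}$$
If $\mathrm{GM}(R)>0$, Lemma 1 gives this along the full sequence with $x_j=\sqrt{1-\lambda^2}\,\lambda^j$. The limit is then $\int\chi\,d\omega$.

**Proof of Theorem 1.** By (6), $V_p(R)\sim\|G_R\|^2$. In particular $V_p(1)\sim d_p(1)^{-2}$, and the first assertion follows from (11). For (2) we distinguish three cases.

*Case 1: $\mathrm{GM}(R)>0$.* By (9) and (12),
$$\|G_R\|^2=d_p(R)^{-2}\int_a^bR^2e_p^2\,du\sim\frac{\mathrm{AM}(R)}{d_p(R)^2}.$$
Now apply (11).

*Case 2: $R>0$ almost everywhere and $\mathrm{GM}(R)=0$.* For $\delta>0$ we have $d_p(R)\le d_p(R+\delta)$, so
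$$\limsup_{p\to\infty}d_p(R)^2/d_p(1)^2\le\mathrm{GM}(R+\delta).$$
The right side tends to zero as $\delta\downarrow0$.

By Lemma 1(a), the unit vectors $(\gamma_{p+1+j}/d_p(R))_{j\ge0}$ form a relatively compact subset of $\ell^2$. Every subsequential limit in (12) with $\chi=R$ is positive. Hence $\liminf\int R^2e_p^2\,du>0$, and $\|G_R\|^2d_p(1)^2\to\infty$.

*Case 3: $Z=\{R=0\}$ has positive measure.* Let $R_\delta$ equal $\delta$ on $Z$ and $1$ elsewhere. For every $T\in\mathcal T_p$, since $G_R$ vanishes on $Z$,
$$1=\langle G_R,\phi-T\rangle\le\|G_R\|\Big(\int_a^b(\phi-T)^2R_\delta\,du\Big)^{1/2}.$$
Thus $\|G_R\|\ge1/d_p(R_\delta)$. By (11), $\liminf\|G_R\|^2d_p(1)^2\ge\delta^{-\omega(Z)}$, and we let $\delta\downarrow0$.

The last assertion of the theorem is the strict form of Jensen's inequality. $\square$

Until the proof of Theorem 3, the quantities $P_k$, $\gamma_{k,i}$, $e=e_p$ and $d=d_p(1)$ refer to $R\equiv1$. Let $N$ be the orthogonal projection onto $\mathcal H_p^\perp$, and put $(\mathcal Iy)(t)=\int_1^ty(s)\,ds$.

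**Lemma 2.** *As $p\to\infty$:*

*(a) $\|p^2\mathsf Ce-me\|\to0$.*

*(b) $\|N(\chi e)\|^2\to\frac12\mathrm{Var}_\omega(\chi)$ for every continuous real function $\chi$.*

**Proof.** (a) Put $\widetilde e(t)=e(u(t))u'(t)$. This function is bounded in $L^2[-1,1]$ and orthogonal there to all polynomials of degree at most $p$. So its expansion in the orthonormal Legendre polynomials $\Lambda_k$ involves only $k>p$.

Truncate $e$ using Lemma 1(a), and approximate $u'$ uniformly by a fixed polynomial. This shows that the part of the expansion with $k>p+j$ tends to zero in norm as $j\to\infty$, uniformly in $p$.

With $\alpha_k=((2k+1)(2k+3))^{-1/2}$, the standard recurrences are
$$\mathcal I\Lambda_k=\alpha_k\Lambda_{k+1}-\alpha_{k-1}\Lambda_{k-1},\qquad t\Lambda_k=(k+1)\alpha_k\Lambda_{k+1}+k\alpha_{k-1}\Lambda_{k-1}.$$
They show that the operators $p^2\mathcal I^2+(1-t^2)$ are uniformly bounded on the closed span of $\{\Lambda_k:k>p\}$. They also show that the image of $\Lambda_{p+j}$ tends to zero for each fixed $j$. Therefore
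$$p^2\mathcal I^2\widetilde e+(1-t^2)\widetilde e\to0\quad\text{in }L^2[-1,1]. \tag{13}$$

Put $\widetilde{\mathcal K}(t,s)=\mathcal K(u(t),u(s))$. Two integrations by parts in (7) give
$$\mathsf Ce=-u'\,\frac{g''}{g}\,\mathcal I^2\widetilde e+\int_1^t\partial_s^2\widetilde{\mathcal K}(t,s)\,(\mathcal I^2\widetilde e)(s)\,ds+\langle B,e\rangle A.$$
The last term is exponentially small, because $B$ is analytic and $e\perp\mathcal T_p$. The functions $p^2\mathcal I^2\widetilde e$ tend weakly to zero and the integral operator is compact, so the middle term is $o(p^{-2})$ in norm. Since $(1-t^2)u'^2=\ell^2$, (13) proves (a).

(b) View $\chi$ as an even function on the circle, with measure $d\vartheta/(2\pi)$, and put
$$\xi=\frac{\sqrt{1-\lambda^2}}{1-\lambda e^{i\vartheta}},\qquad \zeta=\frac{e^{i\vartheta}-\lambda}{1-\lambda e^{i\vartheta}}.$$
By Lemma 1 and $(P_2)$, for each $j\in\mathbb Z$ the coefficient $\langle\chi e,P_{p+1+j}\rangle$ converges, up to a sign depending only on $p$, to the $j$th Fourier coefficient of $\chi\xi$. By (12) the norms converge too, so the convergence holds in $\ell^2(\mathbb Z)$.

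Now $N$ projects onto the closed span of $\{P_k:k>p\}$ with the direction $e$ removed. Hence $\|N(\chi e)\|^2$ tends to the squared norm of the projection of $\chi\xi$ onto $H^2\ominus\mathbb C\xi$, where $H^2$ is the Hardy space.

The functions $\xi\zeta^j$, $j\in\mathbb Z$, form an orthonormal basis of $L^2$ of the circle, and those with $j\ge0$ span $H^2$. Since $\chi$ is real, the coefficients of $\chi\xi$ with indices $j$ and $-j$ in this basis are complex conjugates. The coefficient with index zero is $\int\chi\,d\omega$, and the squared moduli sum to $\int\chi^2d\omega$. So the indices $j\ge1$ contribute $\frac12\mathrm{Var}_\omega(\chi)$. $\square$

**Proof of Theorem 2.** We prove (i), then (iii), then (ii).

*Part (i).* Let a dot denote differentiation along a direction in the parameter space. Let $y\in\mathcal H_p$ be the derivative of $\log g$, so that $\dot\nu=\langle G,y\rangle$ for every $G\in\mathcal G_p$. The function $\Delta=\dot F\circ Q=-g\dot Q$ satisfies
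$$\Delta'-z\Delta=y\quad\text{on }[a,b],$$
and $\Delta(a)$ is arbitrary because the location is unknown.

Extend $\Delta$ linearly on $[0,a]$ and $[b,1]$, with $\Delta(0)=\Delta(1)=0$. The score of the censored observation $Q(U)$, with $U$ uniform, is then $\Delta'(U)$. For every $G\in L^2[a,b]$,
$$\int_0^1\psi_G\Delta'=\langle G,\Delta'-z\Delta\rangle. \tag{14}$$
Taking $G=G^*$ and using Cauchy–Schwarz, we get $\dot\nu^2\le V_p^*\int_0^1\Delta'^2$.

Equality holds for $\Delta'=\psi_{G^*}-\int_0^1\psi_{G^*}$. This function is a score: it is constant on each side of the window, and (14) and (5) give $\Delta'-z\Delta=(I+\mathsf C)G^*\in\mathcal H_p$. Hence $V_p^*=\sup\dot\nu^2/\int_0^1\Delta'^2$, which is the Cramér–Rao bound.

*Part (iii).* The elements of $\mathcal G_p$ are the functions $G=(e+w)/d$ with $w=Nw$, and
$$d^2V(G)=V(e)+2\langle w,N\mathsf Ce\rangle+\langle w,(I+N\mathsf CN)w\rangle.$$
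By (6), $\|N\mathsf CN\|\to0$ and $V(e)\to1$. By Lemma 2(a), the minimizing $w$ is
$$w^*=-(I+N\mathsf CN)^{-1}N\mathsf Ce=-p^{-2}N(me)+o(p^{-2}). \tag{15}$$
Completing the square gives, uniformly in $w$,
$$V(G)/V_p^*-1=(1+o(1))\|w-w^*\|^2. \tag{16}$$

For $R=1-\chi/p^2$, write $dG_R=Ry=e+w$ with $y\in\mathcal H_p$. Applying $I-N$ gives $y=e+p^{-2}(I-N)(\chi y)$, so $\|y-e\|=O(p^{-2})$. Applying $N$ then gives
$$w=-p^{-2}N(\chi e)+O(p^{-4}).$$
Now (3) follows from (15), (16) and Lemma 2(b).

*Part (ii).* We first count the zeros of $G^*$, and then construct an element of $\mathcal H_p$ with exactly the same zeros.

Fix $1<r<r_1<\rho$, and let $E_r$ be the closed elliptic region bounded by $|\Phi|=r$. Both $E_r$ and $E_{r_1}$ are convex subsets of $\Omega$. Put $Y=\pm dG^*=\pm(e+w^*)$. By (15) and Lemma 1, the sign can be chosen so that
$$x_{p,j}:=\langle Y,P_{p+1+j}\rangle\to\sqrt{1-\lambda^2}\,\lambda^j,\qquad j\ge0.$$

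*Step 1: a bound in the complex plane.* By $(P_3)$ and the maximum principle, $|P_k|=O(r_1^k)$ on $E_{r_1}$. Lemma 1(a), used with a number between $r_1$ and $\rho$, then gives $|e|=O(r_1^p)$ there.

By (5), $y=(I+\mathsf C)Y$ lies in $\mathcal H_p$, and its norm is bounded. Expanding it in the orthonormal basis $P_0,\dots,P_p,e$, we get $|y|=O(r_1^p)$ on $E_{r_1}$. By (7),
$$Y(t)+\int_1^t\widetilde{\mathcal K}(t,s)u'(s)Y(s)\,ds=y(t)-\langle B,Y\rangle A(u(t)).$$
The kernel is analytic and independent of $p$. The Neumann series of this Volterra equation, with integrals along straight segments, extends $Y$ analytically to $E_{r_1}$ with $|Y|=O(r_1^p)$.

By Bernstein's theorem on approximation of analytic functions, $Y$ is within $O(r_1^{-j})$ of a polynomial of degree $p+j$, uniformly on $[-1,1]$. Hence $|x_{p,j}|=O(r_1^{-j})$ uniformly in $p$.

*Step 2: the zeros of $G^*$.* On $\partial E_r$, $(P_3)$ gives $|P_{p+1+j}/P_{p+1}|=O(r^j)$. By dominated convergence,
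$$\frac Y{P_{p+1}}=\sum_{j\ge0}x_{p,j}\frac{P_{p+1+j}}{P_{p+1}}\longrightarrow\frac{\sqrt{1-\lambda^2}}{1-\lambda\Phi}\quad\text{uniformly on }\partial E_r.$$
Since $|\lambda|r<1$, for large $p$ the ratio stays in a fixed compact subset of the open right half-plane. By the argument principle, $Y$ has exactly $p+1$ zeros in $E_r$.

On the other hand, $Y\perp\mathcal T_p$ forces at least $p+1$ sign changes in $(-1,1)$. So the zeros $\tau_0,\dots,\tau_p$ are simple and lie in $(-1,1)$.

Put $\Pi(t)=\prod_i(t-\tau_i)$, and let $k_p$ be the leading coefficient of $P_{p+1}$. For $s\in J_0\cup J_1$, the residue theorem and an integration by parts give
$$\log\frac{k_p\Pi(s)}{P_{p+1}(s)}=\frac1{2\pi i}\oint_{\partial E_r}\log\Big(1-\frac vs\Big)\,d\log\frac{Y(v)}{P_{p+1}(v)}=\frac1{2\pi i}\oint_{\partial E_r}\frac{\log(Y(v)/P_{p+1}(v))}{s-v}\,dv.$$
The right side is bounded uniformly in $s$ and in large $p$. Thus
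$$k_p|\Pi(s)|\asymp|P_{p+1}(s)|\quad\text{on }J_0\cup J_1. \tag{17}$$

*Step 3: the weight.* Let $T^*\in\mathcal T_p$ interpolate $\phi$ at $\tau_0,\dots,\tau_p$, and put $y^*=\phi-T^*$. The interpolation error of $1/(s-t)$ is $\Pi(t)/(\Pi(s)(s-t))$. So (8) gives
$$y^*(t)=-\Pi(t)\int_{J_0\cup J_1}\frac{\sigma(s)\,ds}{\Pi(s)(s-t)}.$$
For $t\in[-1,1]$ the integrand has constant sign on each $J_i$. By (10) and (17), the integral over $J_i$ has modulus of exact order $k_p|\gamma_{p+1,i}|$, uniformly in $t$. By Lemma 1(b), one of the two integrals dominates the other. Hence, for large $p$, the zeros of $y^*$ on $[-1,1]$ are exactly the $\tau_i$, and they are simple.

It follows that $R_p^*:=G^*/y^*$ is real analytic and has no zeros on $[a,b]$. It is positive because
$$\int_a^bR_p^*y^{*2}\,du=\langle G^*,y^*\rangle=1.$$
Since $G^*=R_p^*y^*$ with $y^*\in\mathcal H_p$, we have $G_{R_p^*}=G^*$.

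*Step 4: uniqueness.* If $V_p(R)=V_p^*$, then $Ry=G^*$ almost everywhere for some $y\in\mathcal H_p$. As $R\ge0$, the function $y$ changes sign at each $\tau_i$. If $c$ is the coefficient of $\phi$ in $y$, then $y-cy^*\in\mathcal T_p$ has $p+1$ zeros. So $y=cy^*$, and $R=R_p^*/c$ almost everywhere. $\square$

**Proof of Proposition 1.** Regard $\phi$ as a function of $x=\cos2\pi u\in(-1,1)$. By (8), $\phi'''<0$. Also $\phi'\to-\infty$ at both endpoints. So $\phi''$ has a simple zero $x_*$. Choose the window so that $x=x_*+\delta(t+1/10)$, and let $\delta\downarrow0$. Error terms for functions are measured in $C^4[-1,1]$.

Up to a constant factor and an affine function of $t$, $\phi$ equals $(t+1/10)^3+O(\delta)$. Moreover $u'(t)=u'(0)(1+O(\delta))$. Hence a multiple $\bar e$ of $e_1$ satisfies
$$\bar e=e^0+O(\delta),\qquad e^0=t^3-\tfrac35t+\tfrac3{10}\big(t^2-\tfrac13\big).$$
The signs of $e^0$ at $-1,-\frac12,0,1$ alternate. So $e^0$ and $\bar e$ each have three simple zeros in $(-1,1)$.

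By (5), $G^*$ is a multiple of $\bar e+w$, where $w=-N\mathsf C(\bar e+w)$. Put $\epsilon=u'(0)^2(g''/g)(u(0))$. Since $\nu\ne1$, we have $|\epsilon|\asymp\delta^2$. In (7), $NA=O(\delta^2)$ and the window has length $O(\delta)$. Therefore $N\mathsf C=-\epsilon(N\mathcal I^2+O(\delta))$ as operators on $C^4[-1,1]$, and
$$w=\epsilon(N\mathcal I^2e^0+O(\delta)).$$

Let $\mathcal D(y)=\sum y(\tau)/(e^0)'(\tau)$, summed over the zeros $\tau$ of $e^0$. This is the second divided difference at these zeros, and it annihilates $1$, $t$ and $e^0$. When $\bar e$ is replaced by $\bar e+w$, each zero moves by $O(\epsilon)$, and their sum changes by $-\epsilon(\mathcal D(\mathcal I^2e^0)+O(\delta))$.

In the variable $v=t+1/10$ we have $e^0=v^3+c_1v+c_0$ with $c_0=-0.038$. Modulo affine functions,
$$\mathcal I^2e^0=v^5/20+c_1v^3/6+c_0v^2/2.$$
Reducing modulo $e^0$ gives $\mathcal D(\mathcal I^2e^0)=9c_0/20\ne0$.

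The second divided difference of $\bar e$ vanishes at the zeros of $\bar e$, and its partial derivatives with respect to the three nodes are $1+O(\delta)$. For small $\delta$ it is therefore nonzero at the three sign changes of $G^*$. Since $\mathcal H_1$ is spanned by $1$, $t$ and $\bar e$, no nonzero element of $\mathcal H_1$ vanishes at all three. Thus $G^*=Ry$ with $R\ge0$ and $y\in\mathcal H_1$ is impossible. $\square$

**Proof of Theorem 3.** We use the following result of Csörgő and Révész (1978). On a suitable probability space, the uniform quantile process differs from Brownian bridges $W_n$ by $O_P(n^{-1/2}\log n)$ in the supremum norm. By Taylor's formula,
$$Q_n-Q=n^{-1/2}qW_n+O_P(n^{-1}\log n)$$
uniformly on a neighbourhood of $[a,b]$. Hence, uniformly on $[a,b]$,
$$\widehat q-q=n^{-1/2}K_h'*(qW_n)+O_P\Big(h^2+\frac{\log n}{nh}\Big).$$
By Lévy's modulus of continuity, the first term on the right is uniformly $O_P(\sqrt{\log n/(nh)})$. So $\widehat q>0$ on $[a,b]$ with probability tending to one. By $(K)$, the regression error $\varepsilon=-\log(\widehat q/q)$ satisfies
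$$\sqrt n\,\varepsilon=-g\cdot\big(K_h'*(qW_n)\big)+O_P(n^{-\eta}\log n) \tag{18}$$
uniformly on $[a,b]$.

Now let $P_k$ and $e_p$ refer to the weight $R$, which is bounded away from zero. The Nikolskii and Markov inequalities give $\|P_k\|_{C^1}=O((k+1)^3)$. By Lemma 1(a), also $\|e_p\|_{C^1}=O(p^3)$.

Write the regression in the basis $P_0,\dots,P_p,e_p$, which is orthonormal in $L^2(R\,du)$. Since $p=n^{o(1)}$ and $R$ is Lipschitz, the discrete Gram matrix, divided by $n$, equals $I+O(n^{-1+o(1)})$ in operator norm. The coefficient of $\log u$ is the last coordinate divided by $d_p(R)$. Therefore
$$d_p(R)(\widehat\nu-\nu)=\frac1n\sum_jH_n(u_j)\varepsilon(u_j),$$
where $H_n$ is nonrandom and $H_n=H+O(n^{-1+o(1)})$ uniformly, with $H=Re_p=d_p(R)G_R$. The supremum and the Lipschitz constant of $H$ are at most $n^{o(1)}$, and $V(H)\asymp\|H\|^2\asymp1$.

Substituting (18), we obtain
$$\sqrt n\,d_p(R)(\widehat\nu-\nu)=-\int\widetilde H_n\,g\,d(qW_n)+o_P(1),$$
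where
$$\widetilde H_n(s)=\frac{q(s)}n\sum_jH_n(u_j)g(u_j)K_h(u_j-s).$$
The function $\widetilde H_n$ is bounded by $n^{o(1)}$ and vanishes outside $[a-h,b+h]$. On $[a+h,b-h]$ it differs from $H$ by at most $n^{o(1)}(h+1/(nh))$. So $\widetilde H_n-H\mathbf 1_{[a,b]}\to0$ in $L^2$.

By (4), we may therefore replace $\widetilde H_n$ by $H\mathbf 1_{[a,b]}$ at the cost of $o_P(1)$. The resulting variable is centred normal with variance $V(H)=d_p(R)^2V_p(R)$. This proves the limit law.

Consistency is now equivalent to $V_{p_n}(R)/n\to0$. By Theorem 1, $V_p(R)\asymp p^\beta\rho^{2p}$, which gives the stated criterion. $\square$
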